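\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\serr}{\widehat{\err}}

\begin{document}

\title{A Short Proof of Efficient Classification for Metric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer [IEEE Trans.\ Info.\ Theory, 2014] proved
that in a doubling metric space one can train a classifier in near-linear time,
evaluate it in logarithmic time, and come within a factor $2(1+\varepsilon)$ of
their best generalization bound for Lipschitz classifiers.

We give a short proof of this theorem, in which the only cited tool is the
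Azuma--Hoeffding inequality. The classifier covers the sample greedily by balls,
assigns each point to the \emph{first} ball containing it, and takes a majority
vote. A cell formed in this way never changes, and this makes both the
statistical and the algorithmic analysis elementary. The argument also replaces
the factor $2(1+\varepsilon)$ by $1$, removes $\varepsilon$ from the runtime, and
removes two logarithmic factors from the bound.
\end{abstract}

\section{Introduction}

In a metric space $\X$, large-margin classifiers are naturally modeled by
functions with a small Lipschitz constant, as shown by von Luxburg and
Bousquet \cite{vLB}. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} made this
approach efficient when $\X$ has low doubling dimension $d$. Given $n$ random
examples, let $k(L)$ be the least number of margin errors made by an
$L$-Lipschitz function. Their main theorem \cite[Section 5]{GKK} provides, for
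$0<\varepsilon<1/32$, a classifier with training time
$2^{O(d)}n\log n+(d/\varepsilon)^{O(d)}n$ and evaluation time
$2^{O(d)}\log n+\varepsilon^{-O(d)}$ whose error is, with probability at least
$1-\delta$, at most
\begin{equation}\label{eq:gkk}
2(1+\varepsilon)\inf_{L>0}\left[\frac{k(L)}{n}+
\sqrt{\frac2n\Big(D_\varepsilon\ln\frac{34en}{D_\varepsilon}\log_2(578n)
+\ln\frac4\delta\Big)}\,\right],
\end{equation}
where $D_\varepsilon=\big(16L\,\diam(\X)/(1-32\varepsilon)\big)^d$.%
\footnote{As in \cite{GKK}, very large $L$ is understood to give a trivial bound.
The bracket exceeds $1$ for $n\le D_\varepsilon\le34n$. Past that range the
formula is not to be read literally, since its first logarithm falls to zero and
turns negative.}

The original proof has several layers. It bounds a fat-shattering dimension and
invokes a uniform convergence theorem for it. It then evaluates a Lipschitz
extension through an approximate nearest neighbor structure, and controls the
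resulting perturbation. Finally, it chooses the examples to discard by
approximating vertex cover in an implicitly stored graph.

Later work simplified parts of this. Gottlieb, Kontorovich and Nisnevitch
\cite{GKN} replaced fat-shattering by sample compression, while relying on
\cite{GKK} for the optimization. Kontorovich, Sabato and Urner \cite{KSU}
replaced vertex cover by a majority vote in each Voronoi cell of a net; see also
\cite{KSW}. Hanneke and Kontorovich \cite{HK} derived a bound without logarithmic
factors for that rule from their theory of stable compression schemes. The papers
\cite{KSU,HK} are the closest to ours. They do not establish the runtimes above,
and locating a point in their Voronoi cells is an exact nearest neighbor search.

\paragraph{Our contribution}
We prove the whole theorem, with the bound
\[
\inf_{L>0}\left[\frac{k(L)}n+\sqrt{\frac2n\Big(D_0+\ln\frac4\delta\Big)}\,\right]
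\]
in place of \eqref{eq:gkk}. We keep the majority vote of \cite{KSU}, but send a
point to the earliest net point that covers it, instead of the nearest. A new net
point takes territory away from earlier Voronoi cells, whereas it leaves our
cells untouched. So, if the labels of the cells are fixed beforehand, the error
can only decrease as the sample is read, and one martingale inequality bounds its
final value (Section~\ref{sec:gen}). Moreover, the cell of a point depends only
on the few net points near it, and can be found exactly by walking down a tree
(Section~\ref{sec:classifier}). The main theorem follows by trying $O(\log n)$
radii (Section~\ref{sec:srm}). Its proof needs no fat-shattering or compression
theorem, no Lipschitz extension, no vertex cover and no nearest neighbor search.

The ingredients have earlier sources, and what we add is their combination. The
partition is Hartigan's leader clustering \cite{Har}, and the classifier is a
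decision list of balls, a form studied in \cite{MS}. Greedy nets are a standard
device in online learning \cite{HM,KO,KC}. The martingale step is the
online-to-batch argument of \cite{CCG}, and shrinking error regions were used to
remove logarithms in \cite{Han}. The tree walk is that of navigating nets and
cover trees \cite{KL,BKL}. That only $L\le n/\diam(\X)$ matters was observed in
\cite{GKK}.

\section{Definitions and notation}

\paragraph{Metric spaces}
Let $(\X,\rho)$ have finite positive diameter, and write $B(x,r)$ for a closed
ball. Rescaling $\rho$ preserves the product of a Lipschitz constant and the
diameter, so from now on $\diam(\X)=1$. Distance evaluations and arithmetic
operations take unit time.

\paragraph{Doubling dimension}
Let $\lambda$ be the least integer such that $\lambda$ balls of radius $r/2$
always suffice to cover a ball of radius $r$, and put $d=\log_2\lambda$. Since
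$\X$ has more than one point, $d\ge1$. As in \cite{GKK}, the learner knows the
diameter and the dimension. For an integer $s\ge0$,
\begin{equation}\label{eq:pack}
\text{a ball of radius $2^sr$ holds at most $\lambda^{s+1}$ points at pairwise
distances $>r$,}
\end{equation}
because it is covered by $\lambda^{s+1}$ balls of radius $r/2$, each holding at
most one such point.

\paragraph{Learning}
The sample consists of $n\ge2$ independent draws $(x_i,y_i)$ from a distribution
$\P$ on $\X\times\{-1,1\}$. For $g:\X\to\{-1,0,1\}$, put
\[
\err(g)=\P\{(x,y):g(x)\ne y\},\qquad
\serr(g)=\tfrac1n\,|\{i:g(x_i)\ne y_i\}|.
\]
The value $0$ is always an error, so replacing it by $1$ turns $g$ into a binary
classifier that is no worse. Following \cite{GKK}, $k(L)$ is the minimum of
$|\{i:y_if(x_i)<1\}|$ over all $L$-Lipschitz $f:\X\to\R$. We fix
$\delta\in(0,1)$ and abbreviate
\[
u=\ln(4/\delta),\qquad D(L)=(16L)^d .
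\]

\paragraph{Concentration}
We use the Azuma--Hoeffding inequality in the following form
\cite[Lemma A.7]{CL}. Let $Z_i\in\{0,1\}$ be a function of the first $i$
examples, and let $\mu_i$ be its conditional mean given the first $i-1$. For
every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:azuma}
\frac1n\sum_{i=1}^n\mu_i\le\frac1n\sum_{i=1}^nZ_i+\sqrt{\frac t{2n}} .
\end{equation}

\section{Generalization bounds}\label{sec:gen}

For each integer $j\ge0$, define the \emph{cells of level $j$} by reading
$x_1,\dots,x_n$ in order. If $x_i$ lies in no existing cell of this level, it
becomes a \emph{center} and opens the new cell
\[
B(x_i,2^{-j})\setminus(\text{the earlier cells of level }j).
\]
The cells of a level are disjoint and cover the sample. A point $x\in\X$ belongs
to the cell of the earliest center within distance $2^{-j}$ of it, if there is
one. The centers are more than $2^{-j}$ apart, so by \eqref{eq:pack} there are at
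most $\lambda^{j+1}$ of them. The only cell of level $0$ is $\X$.

A \emph{rule of level $j$} is a function $g:\X\to\{-1,0,1\}$ that is constant on
each cell of that level and is $0$ outside these cells. We charge it the penalty
$p_j$, where
\[
p_0=0,\qquad p_j=2\sqrt{\lambda^{j+1}/n}\quad(j\ge1).
\]

\begin{lem}\label{lem:gen}
With probability at least $1-\delta$, every rule $g$ of every level $j$ satisfies
\[
\err(g)\le\serr(g)+p_j+\sqrt{u/(2n)} .
\]
\end{lem}

\begin{proof}
Let $j\ge1$ and $m=\lambda^{j+1}$, and fix $\sigma\in\{-1,0,1\}^m$ before drawing
the sample. For $0\le i\le n$, let $g_i$ equal $\sigma_a$ on the $a$th of the
level-$j$ cells opened by $x_1,\dots,x_i$, and $0$ outside these cells. Every
rule of level $j$ is $g_n$ for some $\sigma$.

The function $g_{i-1}$ agrees with $g_n$ on the cells opened before step $i$, and
errs everywhere else. Hence $\err(g_n)\le\err(g_{i-1})$. Also,
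$g_{i-1}(x_i)=g_n(x_i)$ unless step $i$ opens a cell, which happens at most
$\min\{m,n\}\le\sqrt{mn}$ times. The indicator $Z_i$ of $g_{i-1}(x_i)\ne y_i$ has
conditional mean $\err(g_{i-1})$. So by \eqref{eq:azuma}, except with probability
$e^{-2m-u}$,
\[
\err(g_n)\le\frac1n\sum_{i=1}^n\err(g_{i-1})
\le\frac1n\sum_{i=1}^nZ_i+\sqrt{\frac{2m+u}{2n}}
\le\serr(g_n)+2\sqrt{\frac mn}+\sqrt{\frac u{2n}} .
\]
The rules of level $0$ are the three constants, and for each of them the claim is
\eqref{eq:azuma} with $t=u$. Different levels have different $m$, and
$3/e^2<1/2$, so the total failure probability is at most
$e^{-u}\big(3+\sum_{m\ge1}3^me^{-2m}\big)\le4e^{-u}=\delta$.
\end{proof}

To match a level to a Lipschitz constant $L$, let $j(L)$ be the least $j\ge0$
with $2^j>L$. Then
\begin{equation}\label{eq:diam}
\text{each cell of level $j(L)$ has diameter at most $2^{1-j(L)}<2/L$.}
\end{equation}
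If $j(L)\ge1$, minimality gives $2^{j(L)+1}\le4L$, and so
$\lambda^{j(L)+1}\le(4L)^d\le D(L)/4$. Thus $p_{j(L)}\le\sqrt{D(L)/n}$ in all
cases, and
\begin{equation}\label{eq:pen}
p_{j(L)}+\sqrt{\frac u{2n}}\le\sqrt{\frac2n\big(D(L)+u\big)} .
\end{equation}
For $L\ge n$ the right-hand side exceeds $1$. For $L<n$ we have
$j(L)\le J:=\lceil\log_2n\rceil$. The algorithms therefore need only the levels
$0,\dots,J$.

\subsection{Comparison with previous generalization bounds}

Lemma~\ref{lem:gen} is the counterpart of the bound of \cite{HK} for Voronoi
cells, whose proof also fixes the labels in advance. That bound is sharper when
the training error is small. It rests on a general compression theorem, which we
can avoid because $\err(g_i)$ is monotone.

Although we do not need it below, the lemma also recovers the agnostic bound of
\cite[Section 3]{GKK} for an arbitrary $L$-Lipschitz $f$. Suppose that
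$y_if(x_i)\ge1$ for all but $k$ examples. Cells of level $j(2L)$ have diameter
less than $1/L$, so $f$ has constant sign on each cell containing an example with
$y_if(x_i)\ge1$. Let $g$ equal this sign on those cells and $0$ elsewhere. On the
event of the lemma,
\[
\err(\operatorname{sgn}f)\le\err(g)\le k/n+2\sqrt{(8L)^d/n}+\sqrt{u/(2n)} .
\]

\section{First-ball classifier}\label{sec:classifier}

We first treat the setting of \cite[Section 4]{GKK}, in which the learner is told
which examples to fit.

\begin{thm}\label{thm:subset}
Suppose we are given $n-k$ of the examples, possibly chosen after seeing the
sample, and let $2/L$ be the least distance between two of them with opposite
labels. There is a classifier $h:\X\to\{-1,1\}$ such that:
\begin{itemize}
\item[(a)] Training takes time $2^{O(d)}n\log n$, and each evaluation takes time
$2^{O(d)}\log n$.
\item[(b)] With probability at least $1-\delta$,
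$\err(h)\le\frac kn+\sqrt{\frac2n(D(L)+\ln\frac4\delta)}$.
\end{itemize}
If $L<n$, then $h$ is correct on all the given examples.%
\footnote{For $n\le L<\infty$ the bound in (b) is vacuous. If one still wants to
fit the given examples within the runtimes in (a), one can return the label of a
$2$-approximate nearest neighbor among them, which the structure of \cite{CG}
finds within those runtimes. Neither theorem uses this.}
\end{thm}

The computation, here and in the main theorem, is done by the next lemma.

\begin{lem}\label{lem:search}
The centers of levels $0,\dots,J$, and the cell of every $x_i$ at each of these
levels, can be computed in time $O(\lambda^4n\log n)$. Afterwards, the cells of
these levels that contain a given $x\in\X$ can be found in time
$O(\lambda^4\log n)$.
\end{lem}

\begin{proof}
Let $A_j(x)$ be the set of level-$j$ centers within distance $2\cdot2^{-j}$ of
$x$. By \eqref{eq:pack}, $|A_j(x)|\le\lambda^2$. Scanning this set reveals the
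level-$j$ cell of $x$, or that there is none.

For $j\ge1$, define the \emph{parent} of a level-$j$ center $q$ to be the center
$q'$ of the level-$(j-1)$ cell containing $q$. Then $\rho(q,q')\le2\cdot2^{-j}$,
so the children of $q'$ lie in $A_j(q')$ and number at most $\lambda^2$. If
$q\in A_j(x)$, then $\rho(x,q')\le4\cdot2^{-j}$, that is, $q'\in A_{j-1}(x)$.
Hence we obtain $A_j(x)$ by testing the at most $\lambda^4$ children of the
members of $A_{j-1}(x)$. Starting from $A_0(x)=\{x_1\}$, this search takes time
$O(\lambda^4J)$.

The same search builds the tree, since it is valid for every prefix of the
sample. Begin with $x_1$ as the only center of every level. For $i=2,\dots,n$,
search for $x_i$ in the current tree. Then, for $j=1,\dots,J$ in turn, if $x_i$
has no level-$j$ cell, make it a center and attach it to its parent. Cells never
change, so the cells found for $x_i$ are final.
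\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Take the least level $j\le J$ at which no cell contains two given examples with
opposite labels. Give each cell the label of its given examples, if it has any,
and let $h=1$ elsewhere. If there is no such level, let $h\equiv1$. Part (a)
follows from Lemma~\ref{lem:search}. If $L<n$, then \eqref{eq:diam} shows that
$j$ exists and $j\le j(L)$. So $h$ fits the given examples, and (b) follows from
Lemma~\ref{lem:gen} and \eqref{eq:pen}. If $L\ge n$, then (b) is trivial.
\end{proof}

\section{Structural Risk Minimization}\label{sec:srm}

We now let the learner balance training error against smoothness by itself. This
is the main theorem.

\begin{thm}\label{thm:srm}
A deterministic algorithm computes from the sample a classifier
$h:\X\to\{-1,1\}$ such that:
\begin{itemize}
\item[(a)] Training takes time $2^{O(d)}n\log n$, and each evaluation takes time
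$2^{O(d)}\log n$.
\item[(b)] With probability at least $1-\delta$,
\[
\err(h)\le\inf_{L>0}\left[\frac{k(L)}n+
\sqrt{\frac2n\Big(D(L)+\ln\frac4\delta\Big)}\,\right].
\]
\end{itemize}
\end{thm}

This implies the theorem of \cite{GKK} for every $0<\varepsilon<1/32$. Indeed,
$D(L)\le D_\varepsilon$, and both factors multiplying $D_\varepsilon$ in
\eqref{eq:gkk} are at least $1$ when $D_\varepsilon\le34n$.

\paragraph{Algorithm description}
For $j=0,\dots,J$, let $h_j$ be the rule that gives each level-$j$ cell the
majority label of the examples in it, breaking ties in favor of $1$. Select a
level minimizing $\serr(h_j)+p_j$, and let $h$ be its rule $h_j$ with $0$
replaced by $1$.

\begin{proof}[Proof of Theorem~\ref{thm:srm}]
Counting votes and errors takes time $O(n)$ per level, so (a) follows from
Lemma~\ref{lem:search} and $\lambda^4=2^{4d}$.

For (b), assume the event of Lemma~\ref{lem:gen}. The bracket exceeds $1$ for
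$L\ge n$, so consider any $L<n$, and put $j=j(L)\le J$. Let $f$ be an
$L$-Lipschitz function with $y_if(x_i)\ge1$ on $n-k(L)$ examples. Two of these
with opposite labels have $f$-values at least $2$ apart, hence lie at distance at
least $2/L$. By \eqref{eq:diam} they are in different cells of level $j$. So some
labeling of the cells is correct on all $n-k(L)$ examples, and the majority
labeling makes no more errors than that one: $\serr(h_j)\le k(L)/n$. Applying
Lemma~\ref{lem:gen} to the selected rule, then the minimality of the selected
level, and then \eqref{eq:pen}, we get
\[
\err(h)\le\serr(h_j)+p_j+\sqrt{\frac u{2n}}
\le\frac{k(L)}n+\sqrt{\frac2n\big(D(L)+u\big)} .\qedhere
\]
\end{proof}

\end{document}
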